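\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\pfend}{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bf Approximation of Balanced Information Cuts for Subspace Segmentation with Corruptions inside the Data Span}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank minimization does not remove noise that lies inside the span of the data. We give a worst-case segmentation guarantee in the presence of such noise. The $n$ columns of an arbitrary whitened data matrix are to be split into two balanced groups, each with its own subspace. A split pays the dimension of the intersection of the two subspaces. In addition, each column pays $\nu\ge4$ times its squared residual or, if this is cheaper, an outlier price that is at least its leverage. We approximate the minimum cost within a factor polylogarithmic in $n$, $\nu$ and $1/\eps$, up to an additive $\eps$ and a constant relaxation of the balance. The algorithm is randomized and takes time polynomial in the same three quantities. Nothing is assumed about the angles, the distribution of the samples or the positions of the outliers.

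The result follows from a general approximation theorem for cuts of smooth submodular functions whose marginal gains are convex. As a second consequence, the balanced bipartition of $n$ Gaussian variables with least mutual information can be approximated, in the same sense, within $O(\log^{3/2}n\,\log^2(n\kappa/\eps))$. Here $\kappa$ is the condition number, and the time is polynomial in $n$, $\kappa$ and $1/\eps$.
\end{abstract}

\section{Introduction}
Motion trajectories, face images and many other kinds of data lie near a union of subspaces, and segmentation asks which samples share a subspace. The methods relevant here fall into three families. Factorization methods read the groups from the shape interaction matrix (SIM) \cite{CK}. Self-representation methods, such as low rank representation (LRR) \cite{LLY} and its block diagonal variants \cite{FLXY,BDR}, express the data in terms of itself. Information based methods compare the coding rates or entropies of candidate groups \cite{Ma,Qclust}.

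Wei and Lin \cite{WL} connected the first two families. They showed that on clean data LRR returns the SIM, and that its optimal value is the rank. For noisy data they proposed to apply column sparse robust PCA and then compute the SIM. They also pointed out the limit of this procedure: it can remove the noise orthogonal to the span of the clean data, but not the noise inside that span.

Noise inside the span matters, because a single sample that mixes two subspaces destroys the block structure of the SIM. The exact recovery theorems for LRR and outlier pursuit \cite{LRRpami,XCS} concern outliers that leave the span. The analysis in \cite{SC} concerns random outliers. The block diagonal models \cite{FLXY,BDR} are nonconvex and are solved without a global approximation guarantee. Information based objectives have a related difficulty. Their unconstrained minimum can be computed \cite{Que,Qclust,HO}, but it may just cut off one sample. Under a balance constraint, general submodular cuts cannot be approximated within $o(\sqrt{n/\log n})$ by polynomially many evaluations \cite{SF}.

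\subsection*{Our Contributions}
We show that the information cuts that arise in segmentation escape this lower bound. The results, which to our knowledge are new, are as follows.
\begin{enumerate}
\item For a smooth submodular function with convex marginal gains, and any ordering of the samples, we construct a graph that reproduces the information cut exactly on all prefixes. On all other sets it exceeds the information cut by at most a polylogarithmic factor and a small additive term (Theorem~\ref{thm:graph}).
\item We deduce a polylogarithmic approximation for balanced information cuts, with relaxed balance and additive error $\eps$ (Theorem~\ref{thm:alg}). The factor is polylogarithmic, and the time polynomial, in $n$, $1/\eps$ and a smoothness bound. Gaussian mutual information is a special case.
\item For any whitened data matrix, we obtain such an approximation for a two-group segmentation model with intersecting subspaces, dense noise and arbitrary outliers inside the span (Theorem~\ref{thm:main}). The outlier prices must be at least the leverages. The outliers may far outnumber the dimensions.
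\end{enumerate}

Section~\ref{sec:review} sets up the problems and recalls related work. Section~\ref{sec:graph} relates information cuts to graph cuts, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:seg} applies it to corrupted data. Section~\ref{sec:concl} discusses what remains open.

\section{Review of Shape Interaction and Balanced Cuts}\label{sec:review}
We write $'$ for the transpose and $[n]=\{1,\dots,n\}$. The indicator vector of $S\subseteq[n]$ is $\one_S$. A set $S$ is \emph{$a$-balanced} if both $S$ and $S^c$ have at least $an$ elements. Throughout, $0<a<b\le1/2$ are fixed constants with $a\le1/3$. Our output is $a$-balanced and is compared with $b$-balanced sets. We always take $n\ge2$ and $0<\eps<1$.

\subsection{Segmentation with Noise inside the Span}
Let the data matrix have rank $r$ and skinny SVD $U_rS_rV_r'$. Its SIM is $V_rV_r'$. Replacing the data by $V_r'$ preserves all linear dependencies among the samples. We therefore work with the \emph{whitened} data
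\[
X=[x_1,\dots,x_n]=V_r',\qquad XX'=I_r .
\]
The number $\|x_j\|^2\le1$ is the $j$-th diagonal entry of the SIM. It is called the \emph{leverage} of sample $j$. The leverages sum to $r$. All distances below are measured after whitening.

Suppose that $X=D+E$ with $\rank(D)=r$. Let $L_1$ and $L_2$ be the spans of the columns of $D$ in $S$ and in $S^c$. By \cite[Theorem 3.1]{WL}, the least nuclear norm of a matrix $Z$ that satisfies $D=DZ$ and is block diagonal along $(S,S^c)$ is
\[
\dim L_1+\dim L_2=r+\dim(L_1\cap L_2).
\]
So the price of forcing the block structure is the dimension of the intersection.

We add a loss for $E$. Fix a precision $\nu\ge4$ and prices $\mu_j\ge\|x_j\|^2$. Put $\rho_j(e)=\min\{\nu e^2,\mu_j\}$ and
\begin{equation}\label{eq:cost}
\cost(S)=\inf_{L_1+L_2=\mathbb R^r}\Big\{\dim(L_1\cap L_2)+\sum_{j\in S}\rho_j(\dist(x_j,L_1))+\sum_{j\notin S}\rho_j(\dist(x_j,L_2))\Big\}.
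\end{equation}
This is a block diagonal form of the clean dictionary model of \cite{WL}, with a bounded loss. A slightly perturbed sample pays quadratically, and a grossly corrupted one pays $\mu_j$. Since $\rho_j(e)\le\sqrt{\nu\mu_j}\,e$, the loss is also bounded by a weighted $(2,1)$-norm of $E$.

\subsection{Information Cuts}
Let $R:[0,1]^n\to\mathbb R$ satisfy $R(0)=0$, and write $R(S)$ for $R(\one_S)$. Its \emph{information cut} is
\[
f(S)=R(S)+R(S^c)-R([n]).
\]
Let $\Lambda\ge1$. We call $R$ \emph{$\Lambda$-regular} if it has the following properties.
\begin{description}
\item[(S)] $R$ is $C^3$, and its partial derivatives of orders one to three are bounded by $\Lambda$. The function and its second derivatives can be evaluated to accuracy $\delta$ in time polynomial in $n$, $\Lambda$ and $1/\delta$.
\item[(D)] Marginal gains decrease: $H_{ij}:=-\partial_i\partial_jR\ge0$ for $i\ne j$.
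\item[(C)] Marginal gains are convex: $s\mapsto\partial_jR(c+sv)$ is convex whenever $v\ge0$ and $v_j=0$.
\end{description}
For nonnegative vectors $u,v$ with disjoint supports, define
\[
\mathcal I(u;v\mid c)=R(c+u)+R(c+v)-R(c)-R(c+u+v).
\]
By (D), this is nonnegative and nondecreasing in $u$ and $v$. Moreover, $R$ is submodular on sets. So $f$ is symmetric, nonnegative and submodular, and in particular
\begin{equation}\label{eq:subadd}
f(S_1\cup S_2)\le f(S_1)+f(S_2).
\end{equation}

\subsection{Balanced Separators in Graphs}
For nonnegative weights $G=(G_{ij})_{i<j}$, let $\cut_G(S)$ be the total weight of the pairs separated by $S$. Let $\mathcal D$ be the convex set of vectors $d_{ij}=\|v_i-v_j\|^2/4$, where the $v_i$ are unit vectors and $d$ satisfies the triangle inequality. We use the following result \cite[Theorem 1]{ARV}.

\begin{theorem}\label{thm:ARV}
(Arora, Rao and Vazirani) For every $c_0>0$ there is $c_1>0$ with the following property. Let $d\in\mathcal D$ and $M\subseteq[n]$ satisfy $\sum_{i<j\in M}d_{ij}\ge c_0|M|^2$. Then a randomized polynomial time algorithm finds $M_1,M_2\subseteq M$, each of size at least $c_1|M|$, whose distance under $d$ is at least $\Delta=c_1/\sqrt{\log n}$.
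\end{theorem}

Rounding along the distance from $M_1$ has been extended to vertex separators \cite{FHL}, polymatroidal networks \cite{CKRV} and submodular hypergraphs \cite{COT}. The last paper is the closest to ours. It treats sums of cut functions of the form $\min\{F(S),F(S^c)\}$ with $F$ monotone and submodular. That class includes the smaller of two entropies, which is a different objective from their mutual information. We use the same rounding, but no network is given to us. We have to construct one from $R$.

\section{Relationship between Information Cuts and Graph Cuts}\label{sec:graph}
The next theorem supplies a graph for each ordering of the samples.

\begin{theorem}\label{thm:graph}
Let $R$ be $\Lambda$-regular, let $0<\eps_1<1$, and put
\[
\beta=\lceil\log_2n\rceil\,\ln^2(n^2\Lambda/\eps_1).
\]
For every ordering of $[n]$ there is a graph $G$, with weights in $[0,\Lambda]$, such that
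\begin{align}
\cut_G(S)&=f(S)&&\text{for every prefix $S$ of the ordering},\label{eq:tight}\\
\cut_G(T)&\le\beta f(T)+\eps_1&&\text{for every }T\subseteq[n].\label{eq:valid}
\end{align}
Its weights can be computed to accuracy $\delta$ in time polynomial in $n$, $\Lambda$ and $1/\delta$.
\end{theorem}

\pf Number the samples in the given order, and halve $[n]$ recursively into intervals. This gives a binary tree of depth $\lceil\log_2n\rceil$. For an interval $U$, let $c_U$ be the indicator vector of the samples that precede $U$. If $U$ has left half $I$ and right half $J$, set
\begin{equation}\label{eq:W}
W_{ij}=\iint_{0\le y\le z\le1}H_{ij}(c_U+z\one_I+y\one_J)\,dy\,dz\qquad(i\in I,\ j\in J).
\end{equation}
Each pair $i<j$ receives its weight at exactly one node. Construct $\overline W$ in the same way from the reversed ordering, and put $G=W+\overline W$. The weights lie in $[0,\Lambda]$. By (S), they can be computed by quadrature on a grid of polynomial size.

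\emph{Prefixes.} For $j\in U$ define
\[
p^U_j=\int_0^1\partial_jR(c_U+t\one_U)\,dt .
\]
These are Aumann--Shapley values \cite{AS}. Write $p=p^{[n]}$, so that $p([n])=R([n])$. We have $c_I=c_U$ and $c_J=c_U+\one_I$. Hence, for $i\in I$ and $j\in J$,
\begin{align*}
p^I_i-p^U_i&=\int_0^1\big[\partial_iR(c_U+z\one_I)-\partial_iR(c_U+z\one_I+z\one_J)\big]dz=\sum_{k\in J}W_{ik},\\
p^J_j-p^U_j&=\int_0^1\big[\partial_jR(c_U+\one_I+y\one_J)-\partial_jR(c_U+y\one_I+y\one_J)\big]dy=-\sum_{k\in I}W_{kj}.
\end{align*}
At a leaf, $p_i^{\{i\}}=R([i])-R([i-1])$. Summing from the root to this leaf gives
\[
R([i])-R([i-1])-p_i=\sum_{k>i}W_{ik}-\sum_{k<i}W_{ki}.
\]
Now sum over a prefix $S$. The pairs inside $S$ cancel, and we obtain $\cut_W(S)=R(S)-p(S)$. The vector $p$ does not depend on the ordering, and $S^c$ is a prefix of the reversed one. So $\cut_{\overline W}(S)=R(S^c)-p(S^c)$. Adding the two identities proves (\ref{eq:tight}).

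\emph{Arbitrary sets.} Fix $T$, a node $U=I\cup J$ and a point $(y,z)$. Put
\[
\mathcal I_U=\mathcal I(\one_{U\cap T};\one_{U\setminus T}\mid c_U).
\]
Write $z\one_I+y\one_J=u+v$, with $u$ supported in $T$ and $v$ in $T^c$. Let $\phi(s,t)=R(c_U+su+tv)$. By (C), $\phi_t$ is convex in $s$ and $\phi_s$ is convex in $t$. Thus $-\phi_{st}$ is nonincreasing in both variables, and
\[
\sum_{i,j}u_iv_jH_{ij}(c_U+u+v)=-\phi_{st}(1,1)\le\int_0^1\!\!\int_0^1-\phi_{st}\,ds\,dt=\mathcal I(u;v\mid c_U)\le\mathcal I_U .
\]
All terms on the left are nonnegative. Each pair in $I\times J$ that is separated by $T$ appears there with coefficient $zy$. Therefore the integrands in (\ref{eq:W}), summed over these pairs, are at most $\mathcal I_U/(zy)$.

Let $\tau=\eps_1/(n^2\Lambda)$. The region $y\ge\tau$ contributes at most $\frac12\ln^2(1/\tau)\,\mathcal I_U$ to $\cut_W(T)$. The region $y<\tau$ contributes at most $\Lambda\tau$ per pair.

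It remains to sum $\mathcal I_U$ over one level of the tree. Complete this level by singletons to a partition of $[n]$ into intervals. If $P$ is the set preceding $U$, submodularity gives
\[
R(P\cup(U\cap T))-R(P)\le R((P\cup U)\cap T)-R(P\cap T).
\]
The right sides sum to $R(T)$. The corresponding terms for $T^c$ sum to at most $R(T^c)$, and the differences $R(P\cup U)-R(P)$ sum to $R([n])$. Hence $\sum_U\mathcal I_U\le f(T)$ on each level.

Summing over the levels gives $\cut_W(T)\le\frac12\beta f(T)+\frac12\eps_1$. The same bound holds for $\overline W$, which proves (\ref{eq:valid}).
\pfend

\subsection*{Understanding the Convexity Condition}
Condition (C) was used only once. It guarantees that an interaction visible in the Hessian at one point is at least as large at smaller weights, and so contributes to the information cut.

The condition cannot be dropped. The multilinear extension of every submodular function satisfies (D), and its derivatives can be estimated by sampling. So without (C) the lower bound of \cite{SF} applies.

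On the other hand, (C) holds in many cases. The function $R(c)=-\sum_{i<j}G_{ij}c_ic_j$ satisfies it and has $f=\cut_G$. So does the multilinear extension of any submodular function whose third differences are nonnegative, a class studied in \cite{KMZ}. For log-determinants, (D) and (C) are familiar from the barrier method \cite{MSS}. We verify them directly in the next section.

\section{An Algorithm for Balanced Information Cuts}\label{sec:alg}
Algorithm~\ref{alg:cut} maintains a metric and rounds it to an ordering. If the resulting prefixes are all expensive, the graph of Theorem~\ref{thm:graph} shows how to move the metric towards every good solution. Its parameters are
\[
c_0=\frac{b-a}{8},\qquad \eps_1=\frac{\eps}{Cn},\qquad \eta=\frac{\eps_1}{(n\Lambda)^2},\qquad N=\Big\lceil\frac{4n^2}{\eta\eps_1}\Big\rceil,
\]
where $C$ is a large constant depending on $a$ and $b$. For $M\subseteq[n]$, let $\mathcal D_M$ consist of those $d\in\mathcal D$ with $\sum_{i<j\in M}d_{ij}\ge c_0|M|^2$.

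\begin{algorithm}[tb]
\caption{Balanced Information Cut}\label{alg:cut}
\begin{algorithmic}
\STATE {\bfseries Input:} a $\Lambda$-regular function $R$ and an accuracy $\eps$.
\STATE {\bfseries Initialize:} $Q=\emptyset$.
\WHILE{$|Q|<an$}
\STATE Set $M=[n]\setminus Q$, and $d_{ij}=1/2$ for all $i\ne j$.
\FOR{$N$ steps}
\STATE 1. Find $M_1,M_2\subseteq M$ by Theorem~\ref{thm:ARV}.
\STATE 2. Record the sets $S_t=\{i:d(i,M_1)\le t\}$ for $0\le t<\Delta$.
\STATE 3. Order $[n]$ by $d(i,M_1)$ and compute $G$ by Theorem~\ref{thm:graph}.
\STATE 4. Replace $d$ by the Euclidean projection of $d-\eta G$ onto $\mathcal D_M$.
\ENDFOR
\STATE Let $S$ be the set of least $f$ recorded in this pass.
\STATE Add to $Q$ whichever of $S$ and $S^c$ contains fewer elements of $M$.
\ENDWHILE
\STATE {\bfseries Output:} $Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $R$ be $\Lambda$-regular. In expected time polynomial in $n$, $\Lambda$ and $1/\eps$, Algorithm~\ref{alg:cut} returns an $a$-balanced set $Q$ such that
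\[
f(Q)\le O\big(\log^{3/2}n\,\log^2(n\Lambda/\eps)\big)\,f(T)+\eps
\]
for every $b$-balanced set $T$.
\end{theorem}

\pf Fix $T$ and one pass of the outer loop. Both $T$ and $T^c$ contain at least $(b-a)n$ elements of $M$. Hence the cut metric $d^T_{ij}=|\one_T(i)-\one_T(j)|$ belongs to $\mathcal D_M$.

Put $K=\beta f(T)+\eps_1$. We claim that some recorded set satisfies $f(S)\le2K/\Delta$. Suppose not. The function $d(\cdot,M_1)$ is $1$-Lipschitz, and each $S_t$ is a prefix. So at every step (\ref{eq:tight}) gives
\[
\langle G,d\rangle\ge\sum_{i<j}G_{ij}\,|d(i,M_1)-d(j,M_1)|\ge\int_0^\Delta f(S_t)\,dt>2K.
\]
By (\ref{eq:valid}), $\langle G,d^T\rangle\le K$. Thus $\langle G,d-d^T\rangle\ge\eps_1$. Projection does not increase the distance to $d^T$, and $\|G\|^2\le n^2\Lambda^2$. So each step decreases $\|d-d^T\|^2$ by at least
\[
2\eta\eps_1-\eta^2n^2\Lambda^2=\eta\eps_1 .
\]
Initially this squared distance is at most $n^2$, which contradicts the choice of $N$. The claim follows.

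Every recorded set contains $M_1$ and avoids $M_2$. Each pass therefore adds between $c_1|M|$ and $|M|/2$ new elements to $Q$, and there are $O(1)$ passes. At termination,
\[
an\le|Q|\le(1+a)n/2\le(1-a)n .
\]
By (\ref{eq:subadd}), $f(Q)=O(K/\Delta)$. This is the stated bound when $C$ is large enough.

Finally, the projection is a semidefinite program for which orthonormal vectors are strictly feasible. Computing it and $G$ to inverse polynomial accuracy retains half of the decrease in each step, which the choice of $N$ allows. The output of Theorem~\ref{thm:ARV} can be checked, so that routine is repeated until it succeeds.
\pfend

\subsection*{Gaussian Mutual Information}
For vectors $x_1,\dots,x_n$ and weights $w\ge0$, define the coding rate and its derivatives by
\begin{equation}\label{eq:ell}
\begin{split}
\ell(w)&=\ln\det\Big(I+\nu\sum_jw_jx_jx_j'\Big),\\
q_j(w)&=\partial_j\ell(w)=\nu x_j'\Big(I+\nu\sum_iw_ix_ix_i'\Big)^{-1}x_j .
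\end{split}
\end{equation}
If $x_j=0$, then $q_j=0$. Otherwise
\begin{equation}\label{eq:recip}
\frac1{q_j(w)}=\frac1\nu\min_{v'x_j=1}\Big\{\|v\|^2+\nu\sum_iw_i(v'x_i)^2\Big\}.
\end{equation}
As a minimum of nondecreasing affine functions, $1/q_j$ is concave and nondecreasing. Hence $q_j$ is convex and nonincreasing, and $\ell$ satisfies (D) and (C). Its derivatives of order $k\le4$ are $O((\nu\max_j\|x_j\|^2)^k)$.

\begin{corollary}\label{cor:gauss}
Let $Y\in\mathbb R^n$ be Gaussian, with a given covariance of condition number $\kappa$. In expected time polynomial in $n$, $\kappa$ and $1/\eps$, one can find an $a$-balanced set $S$ such that the mutual information satisfies
\[
I(Y_S;Y_{S^c})\le O\big(\log^{3/2}n\,\log^2(n\kappa/\eps)\big)\,I(Y_T;Y_{T^c})+\eps
\]
for every $b$-balanced set $T$.
\end{corollary}

\pf Scale the covariance $\Sigma$ so that $I\preceq\Sigma\preceq\kappa I$. In (\ref{eq:ell}), take $\nu=1$ and let the $x_j$ be the columns of $(\Sigma-I)^{1/2}$. Then $\ell(\one_S)=\ln\det\Sigma_{SS}$. So the information cut of $\ell$ is twice the mutual information, and Theorem~\ref{thm:alg} applies.
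\pfend

\section{Segmentation of Corrupted Data}\label{sec:seg}
We return to the whitened data and to the cost (\ref{eq:cost}).

\begin{theorem}\label{thm:main}
Let $XX'=I_r$, $\nu\ge4$ and $\mu_j\ge\|x_j\|^2$ for all $j$. In expected time polynomial in $n$, $\nu$ and $1/\eps$, one can find an $a$-balanced set $S$ and subspaces $L_1+L_2=\mathbb R^r$ whose value in (\ref{eq:cost}) is at most
\[
\alpha\cdot\cost(T)+\eps,\qquad\alpha=O\big(\log^{3/2}n\,\log\nu\,\log^2(n\nu/\eps)\big),
\]
for every $b$-balanced set $T$.
\end{theorem}

The coding rate $\ell$ alone is not suitable here. A corrupted sample may add a whole dimension to a group, which is far more than its price $\mu_j$. We therefore let each sample lower its own weight, for a fee. Put $\psi(t)=t-1-\ln t$ and
\begin{equation}\label{eq:R}
R(c)=\min_{\theta\in(0,\infty)^n}\Big\{\ell(c\circ\theta)+2\sum_j\mu_j\psi(\theta_j)\Big\},
\end{equation}
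where $\circ$ is the entrywise product. The optimal $\theta_j$ are the weights of a regularized Student-$t$ scatter estimate; see \cite{KT} for such estimates. Since $\ell(w)=\ln\det(I+\nu\diag(w)X'X)$, the function $R$ depends on the data only through the SIM.

\subsection{Regularity of the Robust Coding Rate}
\begin{theorem}\label{thm:regular}
Suppose in addition that $\mu_{\min}\le\mu_j\le\nu$ for all $j$, where $\mu_{\min}>0$. Then (\ref{eq:R}) is $\Lambda$-regular, with $\Lambda$ polynomial in $n$, $\nu$ and $1/\mu_{\min}$.
\end{theorem}

\pf By the Cauchy--Binet formula, $\ell(c\circ e^y)$ is the logarithm of a nonnegative combination of exponentials of linear forms in $y$. It is therefore convex in $y$. So the objective in (\ref{eq:R}) is strictly convex and coercive in $y=\ln\theta$. Its unique stationary point satisfies
\begin{equation}\label{eq:theta}
\frac1{\theta_j}=1+\frac{c_j\,q_j(c\circ\theta)}{2\mu_j}.
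\end{equation}
As $q_j\le\nu\mu_j$, we have $1/\nu\le\theta_j\le1$. On this box the Hessian in $y$ is at least $(2\mu_{\min}/\nu)I$, and the derivatives in $(c,y)$ of order at most four are polynomially bounded. Convex minimization and the implicit function theorem now give (S).

Zero columns do not affect $R$, so we ignore them. The weights $w=c\circ\theta$ form a fixed point of the map
\[
w_j\longmapsto h\big(c_j,\,2\mu_j/q_j(w)\big),\qquad h(s,t)=\frac{st}{s+t}.
\]
The function $h$ is concave and nondecreasing, and by (\ref{eq:recip}) so is $1/q_j$. Iterate the map from $w=c$. The iterates decrease, so they converge to a fixed point. That point yields a solution of (\ref{eq:theta}), and hence the minimizer. By induction, each iterate is a concave nondecreasing function of $c$. The same is then true of the limit $w(c)$.

Finally, $\partial_jR=\theta_jq_j(w)$. By (\ref{eq:theta}),
\[
\frac1{\partial_jR(c)}=\frac1{q_j(w(c))}+\frac{c_j}{2\mu_j}.
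\]
This is positive, concave and nondecreasing in $c$. Its reciprocal is thus convex and nonincreasing, which proves (D) and (C).
\pfend

\subsection{Relationship with the Segmentation Cost}
\begin{theorem}\label{thm:compare}
Assume the hypotheses of Theorem~\ref{thm:regular}, and let $f$ be the information cut of (\ref{eq:R}). For every $S\subseteq[n]$,
\[
\tfrac1{180}\cost(S)\le f(S)\le26\ln(1+\nu)\cost(S).
\]
Subspaces of value at most $180f(S)$ are obtained from the minimizers in (\ref{eq:R}) and two eigendecompositions.
\end{theorem}

\pf We begin with two observations. For weights $w\in[0,1]^n$, put
\[
\Gamma(w)=\ell(w\circ\one_S)+\ell(w\circ\one_{S^c})-\ell(w).
\]
It is nondecreasing in $w$, because $\ell$ satisfies (D). Let
\[
A=\nu\sum_{j\in S}w_jx_jx_j',\qquad B=\nu\sum_{j\notin S}w_jx_jx_j',
\]
and let $P_A=A(I+A)^{-1}$ and $P_B=B(I+B)^{-1}$. Since $I+A+B=(I+A)(I+B)-AB$, we have $\Gamma(w)=-\ln\det(I-P_AP_B)$. The eigenvalues of $P_AP_B$ lie in $[0,\nu/(1+\nu)]$. Hence
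\begin{equation}\label{eq:Gamma}
\tr(P_AP_B)\le\Gamma(w)\le2\ln(1+\nu)\tr(P_AP_B).
\end{equation}

Next, let $J(\theta)=\ell(\theta)+2\sum_j\mu_j\psi(\theta_j)$, with minimizer $\theta^*$. Thus $R([n])=J(\theta^*)$. Let $t=\min_j\theta_j^*$. Since $XX'=I$, we have $q_j(\theta^*)\le\|x_j\|^2/t\le\mu_j/t$. Then (\ref{eq:theta}) gives $1/t\le1+1/(2t)$. Therefore
\begin{equation}\label{eq:half}
1/2\le\theta_j^*\le1\qquad\text{for all }j.
\end{equation}

\emph{Upper bound.} Take any subspaces with $L_1+L_2=\mathbb R^r$, and let $\Pi_1,\Pi_2$ be their orthogonal projectors. Let $e_j\le\|x_j\|$ be the distance from $x_j$ to its assigned subspace. Put
\[
s=\dim(L_1\cap L_2),\qquad\xi=\sum_j\rho_j(e_j),\qquad O=\{j:\nu e_j^2>\mu_j\}.
\]
Set $w_j=1/\nu$ on $O$ and $w_j=1$ elsewhere. Use the weights $\theta^*\circ w$ in the minimizations defining $R(S)$ and $R(S^c)$. Since $\ell$ and $\Gamma$ are nondecreasing and $\psi(t/\nu)\le\psi(t)+\ln\nu$,
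\begin{equation}\label{eq:up}
f(S)\le\Gamma(\theta^*\circ w)+J(\theta^*\circ w)-J(\theta^*)\le\Gamma(w)+2\xi\ln\nu .
\end{equation}

With $A$ and $B$ formed from $w$,
\[
\tr(\Pi_1^\perp A)+\tr(\Pi_2^\perp B)=\sum_j\nu w_je_j^2\le\xi .
\]
Also
\[
P_A\preceq2\Pi_1P_A\Pi_1+2\Pi_1^\perp P_A\Pi_1^\perp\preceq2\Pi_1+2\Pi_1^\perp A\Pi_1^\perp,
\]
and likewise for $P_B$. Applying these two bounds in turn gives
\[
\tr(P_AP_B)\le4\tr(\Pi_1\Pi_2)+4\xi=4s+4\|\Pi_2^\perp\Pi_1^\perp\|_F^2+4\xi .
\]
Whitening controls the middle term. Let $X_S$ denote the columns in $S$. Then
\[
\Pi_2^\perp\Pi_1^\perp=\Pi_2^\perp XX'\Pi_1^\perp=(\Pi_2^\perp X_S)(\Pi_1^\perp X_S)'+(\Pi_2^\perp X_{S^c})(\Pi_1^\perp X_{S^c})'.
\]
In each product, one factor is a matrix of residuals and the other has operator norm at most $1$. So $\|\Pi_2^\perp\Pi_1^\perp\|_F^2\le2\sum_je_j^2\le2\xi$. Thus $\tr(P_AP_B)\le12(s+\xi)$. Together with (\ref{eq:Gamma}) and (\ref{eq:up}), this proves the upper bound.

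\emph{Lower bound.} Let $\theta$ agree on $S$ with the minimizer for $R(S)$, and on $S^c$ with the minimizer for $R(S^c)$. Abbreviate $f=f(S)$. Then
\[
f=\Gamma(\theta)+J(\theta)-J(\theta^*).
\]
The function $\ell$ is convex in $\ln\theta$, and $\theta^*$ is stationary for $J$. Subtracting the tangent plane at $\ln\theta^*$ gives
\[
J(\theta)-J(\theta^*)\ge\sum_j2\mu_j\theta_j^*\,\psi(\theta_j/\theta_j^*).
\]
Now let $O=\{j:\theta_j<1/4\}$. By (\ref{eq:half}) and $\psi(1/2)>1/6$,
\begin{equation}\label{eq:out}
\sum_{j\in O}\mu_j\le6f.
\end{equation}

Let $A_0$, $B_0$ and $N_0$ be the sums of $x_jx_j'$ over $S\setminus O$, $S^c\setminus O$ and $O$. Then $A_0+B_0+N_0=I$ and $\tr N_0\le6f$. Take $w=\frac14\one_{[n]\setminus O}\le\theta$, so that $A=\nu A_0/4$ and $B=\nu B_0/4$. Since $\nu\ge4$ and $B_0\preceq I$, we have $P_B\succeq B_0/2$. By (\ref{eq:Gamma}), $\tr(P_AB_0)\le2\Gamma(w)\le2f$. Hence
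\[
\tr\big(P_A(I-A_0)\big)\le2f+\tr N_0\le8f .
\]
Each eigenvalue $\sigma$ of $A_0$ contributes $(1-\sigma)\nu\sigma/(4+\nu\sigma)\ge0$ to the left side. For $\sigma\le1/2$, this is at least $\min\{1,\nu\sigma\}/10$.

Let $L_1$ be spanned by the eigenvectors of $A_0$ with $\sigma\ge1/\nu$. Let $k_1$ be the number of eigenvalues above $1/2$. Then
\[
\dim L_1+\nu\sum_{j\in S\setminus O}\dist(x_j,L_1)^2=k_1+\sum_{\sigma\le1/2}\min\{1,\nu\sigma\}\le k_1+80f.
\]
Define $L_2$ and $k_2$ from $B_0$ in the same way. As $A_0+B_0\preceq I$, the two eigenspaces for eigenvalues above $1/2$ meet only in zero. So $k_1+k_2\le r$.

A unit vector $v\perp L_1+L_2$ satisfies $v'N_0v\ge1-2/\nu\ge1/2$. Hence $(L_1+L_2)^\perp$ has dimension at most $12f$. Add this subspace to $L_1$, so that $L_1+L_2=\mathbb R^r$. Charging the samples in $O$ by (\ref{eq:out}), the value in (\ref{eq:cost}) is at most $160f+12f+6f\le180f$.
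\pfend

\noindent{\bf Proof of Theorem~\ref{thm:main}:} Lowering prices that exceed $\nu$ to $\nu$ changes nothing, because the distances are at most $1$. Raise all prices to at least $\eps_2/n$, where $\eps_2=(\eps/n\nu)^2/C$ for a large constant $C$. This increases every cost by at most $\eps_2$.

By Theorem~\ref{thm:regular}, $R$ is now $\Lambda$-regular with $\Lambda$ polynomial in $n$, $\nu$ and $1/\eps$. Run Algorithm~\ref{alg:cut} with accuracy $\eps_2$, and construct the subspaces as in Theorem~\ref{thm:compare}. Their value is at most $\alpha(\cost(T)+\eps_2)+180\eps_2$. The additive terms are below $\eps/2$ when $C$ is large. Computing the weights and eigenvectors to inverse polynomial accuracy affects only the constants and the remaining $\eps/2$.
\pfend

\subsection*{Many Outliers}
Take $\mu_j=\|x_j\|^2$. Suppose that the samples form a $b$-balanced partition on two complementary subspaces, except for an arbitrary set of outliers of total leverage $\delta r$. Theorem~\ref{thm:main} returns subspaces for which both of the following are at most $\alpha\delta r+\eps$:
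\begin{itemize}
\item the dimension of their intersection;
\item the total leverage of the samples farther than $\|x_j\|/\sqrt\nu$ from their assigned subspace.
\end{itemize}
If the leverages are comparable, $\delta$ is comparable to the fraction of outliers. The guarantee is then nontrivial for an inverse polylogarithmic fraction of adversarial outliers, at any inverse polynomial precision.

Neither a rank penalty nor a quadratic penalty gives this bound. Charging one dimension per outlier is vacuous once there are more than $r$ of them. A quadratic loss may charge them about $\nu\delta r$.

\subsection*{Many Subspaces}
\begin{corollary}\label{cor:many}
Under the hypotheses of Theorem~\ref{thm:main}, let $m\ge1$. Suppose that the samples form groups $C_1,\dots,C_k$ of size at most $m$, and that $L_1+\dots+L_k=\mathbb R^r$. Put
\[
\omega=\sum_i\dim L_i-r+\sum_i\sum_{j\in C_i}\rho_j(\dist(x_j,L_i)).
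\]
Given only the data and the parameters, one can find in the same expected time a partition into groups of size at most $2m$, each of which satisfies $\cost(S)\le O(\alpha\log n)\,\omega+\eps$.
\end{corollary}

\pf Adjust the prices as above. Every union $T$ of the $C_i$ has $\cost(T)\le\omega+\eps_2$. Restricting $R$ to the coordinates in a set $U$ preserves regularity. The resulting information cut $f_U$ satisfies $f_U(T\cap U)\le f(T)$.

If $|U|>2m$, some union $T$ splits $U$ in a $1/4$-balanced way. Apply Algorithm~\ref{alg:cut} to $f_U$ with $a=1/5$ and $b=1/4$, and recurse on both parts. The recursion has depth $O(\log n)$. For $S\subseteq U$, subadditivity of $R$ gives $R(S^c)\le R(U\setminus S)+R(U^c)$. Therefore $f(S)\le f_U(S)+f(U)$. Sum this along each branch and apply Theorem~\ref{thm:compare}.
\pfend

\section{Conclusions}\label{sec:Conclusions}\label{sec:concl}
Convexity of the marginal gains lets an information cut be matched by a graph along any ordering. This yields polylogarithmic approximations for balanced Gaussian mutual information, and for two-group segmentation with dense noise and arbitrary outliers inside the span. It gives a worst-case guarantee for the part of the noise that the analysis in \cite{WL} leaves in the data.

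The results have several limits. The balance is relaxed by a constant, and the running time is polynomial in $\nu$ or $\kappa$, not in their logarithms. The returned subspaces may intersect even when the true ones do not. Residuals are measured after whitening and by a truncated quadratic loss, so the output is not guaranteed to be near-optimal in the $(2,1)$-norm itself. For many subspaces we bound the cost of separating each group from the rest, but not the total cost. We have run no experiments, and Algorithm~\ref{alg:cut} is not designed for practical speed.

\end{document}
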